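# THE LIMIT SETS OF STEEPEST ASCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** For steepest ascent with exact line search on differentiable concave functions with bounded level sets, we determine which sets can be the set of limit points from almost every starting point. In particular, there is a $C^\infty$ concave function of three variables on which the iterates fail to converge from almost every start. The limit sets of single sequences are determined in the plane, and in every dimension when they lie in a hyperplane.

**1. Introduction.** Let $f$ be a differentiable concave function on $R^d$, $d\ge2$, whose level sets $\{f\ge c\}$ are bounded. These assumptions hold throughout. Steepest ascent passes from $x_n$ to a point $x_{n+1}$ at which $f$ is greatest on the ray $x_n+t\nabla f(x_n)$, $t\ge0$. We call $x_0,x_1,\dots$ an *ascent sequence*, and the set of its limit points its *limit set*. Every limit point maximizes $f$, but if there are several maximizers the sequence need not converge.

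Wolfe [1, § 7] asked what properties an ascent path must have, whether a concave function can give exactly two or four limit points, and whether the number of limit points is restricted at all. Gonzaga [2] gave a differentiable example with four limit points, and Bolte and Pauwels [3] gave nonconvergent examples of class $C^k$ for any finite $k$. These examples are planar, and their starting points are specially chosen. They do not tell us which limit sets are possible, or whether a random start restores convergence.

Our main result is that it does not, and that the possible failures can be listed exactly. Call a compact set $\Omega$ *linked* if, however it is split into two nonempty compact parts, each part is joined to the other by a chord that starts perpendicular to a supporting hyperplane of $\Omega$. Then *a compact set with more than one point is the limit set, for some $f$ and almost every $x_0$, if and only if it is linked and lies in an affine subspace of dimension $d-2$.* The function can be taken $C^\infty$, with negative definite Hessian wherever it is not maximal.

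The restrictions on limit sets are derived in § 2. Section 3 gives a way of building concave functions, and § 4 the device on which the construction rests: a family of slowly turning squares that traps ascent sequences and moves them sideways. The main theorem is proved in § 5. In § 6 we treat single sequences and answer Wolfe's counting questions for concave functions: the plane allows one, two, three or four limit points and no more, while three dimensions allow any number. Section 7 says what remains open.

**2. Restrictions on the limit set.** Let $Z(f)$ be the set of maximizers of $f$. A sequence that reaches $Z(f)$ stays where it is, and is said to *terminate*. For any other, put $u_n=\nabla f(x_n)/|\nabla f(x_n)|$. Exactness of the search and concavity give

$$u_n\cdot u_{n+1}=0,\qquad u_n\cdot(x-x_n)\ge0\quad\text{whenever } f(x)\ge f(x_n).\tag{1}$$

The limit set lies in $Z(f)$, as is well known. Indeed, if $x$ were a limit point with $\nabla f(x)\neq0$, a fixed short step from any $x_n$ near enough to $x$ would give a value above $f(x)=\lim f(x_n)$.

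DEFINITION. An ordered pair $(a,b)$ of distinct points of a compact set $\Omega$ is a *normal chord* if $(b-a)\cdot(x-a)\ge0$ for all $x\in\Omega$. The set is *linked* if, for every partition of it into nonempty compact sets $A$ and $B$, there is a normal chord with $a\in A$ and $b\in B$.

THEOREM 1. *The limit set $\Omega$ of a nonterminating ascent sequence is linked, and each of its points lies on two perpendicular supporting hyperplanes of $\Omega$.*

*Proof.* Given a partition, take neighborhoods of $A$ and $B$ with disjoint closures. The sequence eventually stays in their union and visits each infinitely often. So along some subsequence $x_n\to a\in A$ and $x_{n+1}\to b\in B$. Then $u_n\to(b-a)/|b-a|$, and (1) shows that $(a,b)$ is a normal chord.

Now let $a\in\Omega$ be arbitrary, and take a subsequence with $x_n\to a$, $u_n\to u$ and $u_{n+1}\to u'$. Since $u_{n+1}\cdot x_{n+1}=u_{n+1}\cdot x_n$, (1) shows that $u$ and $u'$ are perpendicular inward normals at $a$. ∎

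Linking is a form of the chain recurrence familiar for limit sets of dynamical systems [4]. We shall use it as follows.

LEMMA 1. *A nonempty linked set $\Omega$ contains a sequence $a_1,a_2,\dots$ with limit set $\Omega$ in which each pair $(a_j,a_{j+1})$ is either a normal chord or a "hop," the lengths of the hops tending to zero. If $\Omega$ is connected, hops alone suffice.*

*Proof.* Fix $k$ and $a\in\Omega$. Let $A$ be the set of points reachable from $a$ by finitely many normal chords and hops shorter than $1/k$. It is open and closed in $\Omega$, and no normal chord leaves it, so $A=\Omega$. For connected $\Omega$ the same holds without the chords. Now visit in this way all the points of a finite $1/k$-net, for $k=1,2,\dots$ in turn. ∎

**3. Building concave functions.** Let $\mathcal C$ be the class of $C^\infty$ concave functions with bounded level sets and maximum zero whose Hessian is negative definite off $Z(f)$. Any ball is $Z(f)$ for some radial $f\in\mathcal C$. For $f\in\mathcal C$, the point $x_{n+1}$ is unique and depends continuously on $x_n$ as long as the search line misses $Z(f)$. We write $\|\cdot\|_k$ for the $C^k$ norm.

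Our functions are made by repeatedly carving the plateau $Z(f)$. Prescribing level sets and then making them those of a convex function goes back to de Finetti and Fenchel [5], and is the method of [3]. We need a version in which each piece can be chosen after seeing the effect of the previous ones.

DEFINITION. A *profile* on an open convex set $W$ is a continuous function $s\ge0$ whose sets $\{s\le t\}$ are convex and which, where positive, is $C^\infty$, has $\nabla s\ne0$, and has Hessian positive definite on the hyperplane orthogonal to $\nabla s$.

LEMMA 2. *Let $f\in\mathcal C$, let $s$ be a profile on $W\supset Z(f)$, and let a neighborhood $V$ of $Z(f)$, an integer $k$ and $\varepsilon>0$ be given.*

(a) *If $\eta\ge0$ and $s\le\eta$ somewhere on $Z(f)$, there is $f_\eta\in\mathcal C$ such that $f_\eta=f$ off $V$, $\|f_\eta-f\|_k<\varepsilon$,*
$$Z(f_\eta)=Z(f)\cap\{s\le\eta\},$$
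*and $\nabla f_\eta$ is a positive multiple of $-\nabla s$ on $Z(f)\cap\{s>\eta\}$.*

(b) *If $s$ vanishes somewhere on $Z(f)$, then $f_0$ can be chosen so that, for every $\eta>0$, some $f_{\eta'}$ as in* (a), *with $0<\eta'<\eta$, agrees with $f_0$ off $\{s<\eta\}$.*

*Proof.* We may suppose that $k\ge2$ and that $V$ is open with compact closure in $W$. Let $\chi\ge0$ be smooth, supported in $V$, and equal to one on an open set $O\supset Z(f)$. The Hessian of $f$ is uniformly negative definite on $\bar V\setminus O$. Hence $f-\chi\varphi$ has the properties in (a) provided that, on $\bar V$:

- $\varphi=\rho(s)$ is smooth, with sufficiently small $C^k$ norm;
- $\rho=0$ on $[0,\eta]$ and $\rho'>0$ beyond;
- the Hessian of $\varphi$ is positive definite where $s>\eta$.

By compactness there is a smooth function $\Lambda$ on $(0,\infty)$ such that $\nabla^2s+\Lambda(s)\nabla s\nabla s^T$ is positive definite on $\bar V\cap\{s>0\}$. For $\eta>0$ let $\rho_\eta$ vanish on $[0,\eta]$ and satisfy
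$$\rho_\eta'(t)=\exp\Big(-\frac1{t-\eta}+\int_1^t\Lambda\Big),\qquad t>\eta.$$
Since $\rho_\eta''>\Lambda\rho_\eta'$ there, a small multiple of $\rho_\eta(s)$ serves as $\varphi$. For $\eta=0$ take $\varphi=\sum c_i\rho_{1/i}(s)$, with $c_i>0$ so small that the series converges on $\bar V$ with all derivatives and has small $C^k$ norm.

For (b), let $\varphi_N$ be the $N$th partial sum, with $1/N<\eta/2$. Let $\theta$ be smooth and nondecreasing, zero up to $\eta/2$ and one from $\eta$ on. The function $\varphi_N+\theta(s)(\varphi-\varphi_N)$ equals $\varphi_N$ where $s\le\eta/2$ and $\varphi$ where $s\ge\eta$. As $N\to\infty$ it tends to $\varphi$ with all derivatives. So for large $N$ it meets the three requirements, with $\eta'=1/N$. ∎

We call the passage from $f$ to $f_\eta$ *inserting $s$ at level $\eta$*.

LEMMA 3. *Suppose that $f_j\in\mathcal C$, $Z(f_{j+1})\subset Z(f_j)$, $\|f_{j+1}-f_j\|_j\le2^{-j}$, and $f_{j+1}=f_j$ at points farther than $2^{-j}$ from $Z(f_j)$. Then $f=\lim f_j$ belongs to $\mathcal C$, and $Z(f)=\bigcap Z(f_j)$. Each point outside $Z(f)$ has a neighborhood on which $f=f_j$ for all large $j$.*

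*Proof.* The limit is smooth and concave, equals $f_1$ outside a bounded set, and vanishes on the intersection. A point outside some $Z(f_i)$ has a neighborhood at positive distance from that set, and only finitely many changes are made there. ∎

By *descent on $s$ from a line $\ell$* we mean the following process. Take the point of $\ell\cap W$ where $s$ is least. If $s=0$ there, that point is *final*. Otherwise it is *visited*, and we repeat with the line through it in the direction $-\nabla s$. Note that a point of $\ell$ where $s>0$ and $\nabla s\perp\ell$ is the only minimizer of $s$ on $\ell$. If such a point lies in $Z(f)\cap\{s>\eta\}$, it is also the only maximizer of $f_\eta$ on $\ell$. Thus ascent on $f_\eta$ follows descent on $s$ as long as the visited points lie in that set.

**4. The trap.** Let $d\ge3$. Write $x=(y,z)$ with $y\in R^2$ and $z\in R^{d-2}$, and treat $y$ as a complex number. In this section the *axis* is the subspace $y=0$.

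Planar steepest descent makes almost no progress on nearly square level curves aligned with its two directions of search; compare [2], [3]. A random start does not provide that alignment. If the squares turn slowly as they shrink, however, the sequence can find an aligned square by itself. It then circulates for so long that a very slight tilt of the level surfaces carries it far along the axis.

Let $h(\theta)=\max(|\cos\theta|,|\sin\theta|)$, the support function of the square with corners $\pm1,\pm i$. For $0<\kappa<1$ let $h_\kappa=(1-\kappa)\tilde h+\kappa$, where $\tilde h$ is the convolution of $h$ with a smooth probability density supported in $[-\kappa,\kappa]$. Then
$$1/\sqrt2\le h_\kappa\le1,\qquad |h_\kappa'|\le1,\qquad h_\kappa+h_\kappa''>0.$$
Let $\xi_\kappa(t)\in[0,1]$ be smooth, zero near $t=0$ and one for $t\ge\kappa$, with $|t\xi_\kappa'|\le1$. For $\kappa=0$ put $h_0=h$ and $\xi_0=1$.

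Fix $\omega=1/100$. Given an angle $\alpha$ and a scale $\delta>0$, let $Q_t$ be the convex set with support function
$$H(t,\theta)=t\big[1-\xi_\kappa(t)+\xi_\kappa(t)\,h_\kappa(\theta-\alpha-\omega\log(t/\delta))\big].$$
We have $\partial H/\partial t\ge1/\sqrt2-\omega-(1-1/\sqrt2)>0.4$. So the $Q_t$ are the sets $\{g\le t\}$ of a continuous function $g$, with $|Y|\le g(Y)\le2|Y|$. As $\kappa\to0$, this function converges locally uniformly to the one for $\kappa=0$.

For $\kappa>0$, the map taking $(t,\theta)$ to the point of $\partial Q_t$ with normal $e^{i\theta}$ has Jacobian $H_t(H+H_{\theta\theta})>0$. Hence $g$ is then a profile, and $g(Y)=|Y|$ near zero.

Choose a *target* $z^*$ and $0<\lambda\le1/4$, and put
$$w(z)=1-\lambda|z-z^*|^2,\qquad W=\{w>1/2\},\qquad Y=y/w(z),\qquad s(y,z)=g(Y).$$
On $W$ we have $|\nabla w|\le1$ and $|y|\le s\le4|y|$. The set $\{s\le t\}$ is given by $N_t(y)-w(z)\le0$, where $N_t$ is the gauge of $Q_t$, so it is convex. For $\kappa>0$ the Hessian of $N_t(y)-w(z)$ degenerates only in the direction $(y,0)$, which is not tangent to the level surface. Thus $s$ is a profile for $\kappa>0$. So is the *round* function $|y|/w(z)$.

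For all these functions, including $\kappa=0$, the outward normals of $\{s\le t\}$ at a boundary point in $W$ are
$$(\nu,\,-p\nabla w(z)),\qquad p=\nu\cdot Y,\tag{2}$$
where $\nu$ is an outward normal of $Q_t$ at $Y$. Taking $|\nu|=1$, the corresponding *normal line* is
$$y'=y-\sigma\nu,\qquad z'=z+\sigma p\nabla w(z)=z^*+(1-2\lambda\sigma p)(z-z^*).\tag{3}$$

LEMMA 4. *Let $c,q\in R^2$ be nonparallel unit vectors, let $q'\in R^{d-2}$ and $w(\zeta)>1/2$, and let $\ell_\delta$ be the line $(\delta c+\sigma q,\ \zeta+\sigma q')$, $\sigma\in R$.*

(a) *For all small $\delta$, and all $\alpha$ and $\kappa>0$, descent on $s$ from $\ell_\delta$ reaches a final point, along a line not contained in the axis. The visited and final points lie within $(4+12|q'|)\delta$ of the segment from $(0,\zeta)$ to $(0,z^*)$, and $|z-z^*|$ does not increase along them.*

(b) *There is a set of angles $\alpha$, filling at least a quarter of $[0,\pi/2)$, for each of which the following holds. For every sufficiently small $\delta$, the final point tends to $(0,z^*)$ as $\kappa\to0$.*

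*Proof.* (a) Put $r=4\delta$. Take $\delta$ so small that $r\le1/50$ and the part $|\sigma|\le3r$ of $\ell_\delta$ lies in $W$. On $\ell_\delta$ we have $s\le r$ at $\sigma=0$ and $s>r$ at $\sigma=\pm3r$. So the minimizer lies between these ends. It is not final, since $\ell_\delta$ misses the axis.

From a point with $0<s\le r$, follow (3) for $0\le\sigma\le3r$. Here $0<p\le r$, so $z'$ stays on the segment from $z$ to $z^*$; and at $\sigma=3r$ we have $s\ge2r$. The next point therefore lies in this range. This proves the assertions about location.

If the process never ended, $s$ would vanish at each of its limit points, by the argument following (1). It would then visit a point near which $g(Y)=|Y|$. There $\nu=y/|y|$, and (3) meets the axis at $\sigma=|y|$, a contradiction.

(b) We first study $\kappa=0$. Call $(y,z,\nu)$ a *corner position* if $Y$ is a corner of $Q_t$, with $t=|Y|\le r$, and
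$$\nu=e^{i\beta}Y/t,\qquad \pi/8\le\beta<\pi/4.$$
Then $\nu$ is interior to the normal cone of $Q_t$ at $Y$. Since $w$ is strictly concave, the hyperplane with normal (2) touches $\{s\le t\}$ only at $(y,z)$. So $(y,z)$ is the only minimizer of $s$ on any line through it orthogonal to (2).

*Each corner position leads to another.* Primes will refer to the new point. For $0\le\tau\le2$, the point $y'$ of (3) has argument $\arg Y-\pi/2-\omega\tau$ when
$$\sigma=wt\,[\cos\beta+\sin\beta\tan(\beta+\omega\tau)].$$
For this value $wt\le\sigma\le2wt$ and $|y'|=wt\sin\beta/\cos(\beta+\omega\tau)$. Hence $Y'$ is a corner of $Q_{t'}$, with $t'=te^{-\tau}$, provided that
$$e^{-\tau}\cos(\beta+\omega\tau)=(w/w')\sin\beta.\tag{4}$$
We have $1/2\le w/w'\le1$. The left side of (4) is the larger at $\tau=0$. It is the smaller at $\tau=2$, because $e^{-2}<\frac12\sin(\pi/8)$. Fix a solution $\tau$.

Put $\nu'=e^{-i(\pi/2+\gamma)}\nu$, so that
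$$\beta'=\beta+\omega\tau-\gamma,\qquad p'=t'\cos\beta'.\tag{5}$$
The new normal (2) is orthogonal to the line (3) exactly when
$$\sin\gamma=pp'\,\nabla w(z)\cdot\nabla w(z').$$
For $0\le\gamma\le1/1000$ the right side lies in $[0,r^2]$, so there is a solution in that interval.

Let $D=tp|\nabla w(z)|^2$. By (3), $\nabla w(z')$ is $\nabla w(z)$ times a factor in $[1/2,1]$. Also $0.09\,t\le p'\le t$. These facts give $D/25\le\gamma\le2D$. With the concavity of $w$ they also give $D/4\le w'-w\le2wD$. Therefore
$$\log(w'/w)\le50\gamma,\qquad \gamma\le8(w'-w).\tag{6}$$

Suppose that $\beta'\ge\pi/4$. Then $\cos(\beta+\omega\tau)\le\sin(\pi/4)$. Since $\cot(\pi/8)<3$, (4) and (6) give
$$\tau\le50\gamma+3(\pi/4-\beta).$$
Hence $\omega\tau<\gamma+\pi/4-\beta$, which by (5) is a contradiction. So $\beta'<\pi/4$.

If $\beta\ge\pi/6$, plainly $\beta'\ge\pi/8$. If $\beta<\pi/6$, then (4) gives $e^{-\tau}<0.6$, so $\omega\tau>\gamma$ and $\beta'>\beta$. In both cases $(y',z',\nu')$ is a corner position.

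Repeating, we obtain an infinite chain of corner positions. By (5) and (6),
$$\omega\sum\tau\le\pi/8+\sum\gamma\le\pi/8+4.$$
So $t$ stays bounded away from zero along the chain, and so does $\sigma p$. By (3), *the chain has $z\to z^*$.*

*Entry into the chain.* The squares $\hat Q_t=\delta^{-1}Q_{\delta t}$ do not depend on $\delta$. Let $L$ be the planar line $(c+\sigma q)/w(\zeta)$. Let $p_0>0$ be its distance from the origin and $\nu_0$ its unit normal pointing away from the origin. The point $Y_0=(p_0/\cos\beta)e^{-i\beta}\nu_0$ of $L$ is a corner of $\hat Q_{|Y_0|}$ when
$$\alpha\equiv\arg\nu_0-\beta-\omega\log(p_0/\cos\beta)\pmod{\pi/2}.$$
As $\beta$ runs over $(\pi/8,\pi/4)$, the right side covers an interval of length at least $\pi/8$. These are the angles in (b). Fix one; then $L$ touches $\hat Q_{|Y_0|}$ only at $Y_0$.

As in (a), $s$ has a minimizer on $\ell_\delta$ with $|\sigma|\le12\delta$. Dividing by $\delta$, we see that $Y/\delta\to Y_0$ at this minimizer as $\delta\to0$. By separation, some normal (2) there is orthogonal to $\ell_\delta$, that is,
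$$\nu\cdot q=(\nu\cdot Y)\,\nabla w\cdot q'=O(\delta).$$
Since $\nu\cdot Y>0$, it follows that $\nu\to\nu_0$. For small $\delta$, then, $\nu$ is not normal to a side of the square, and we have a corner position. Fix such a $\delta$.

*Rounding the corners.* At each point of the resulting chain, the normal we have used is, up to scale, the only outward normal orthogonal to the incoming line. Indeed, orthogonality to that line is a linear condition on $\nu\in R^2$ in (2). It is nontrivial: it fails for $\nu=q$ at the first point, and for the preceding $\nu$ at the others.

Let $x$ be a point of the chain and $\ell$ its incoming line. Write $s_\kappa$ for $s$, and suppose that lines $\ell^\kappa$ tend to $\ell$ as $\kappa\to0$. Since $s_\kappa\to s_0$ locally uniformly and $x$ is the only minimizer of $s_0$ on $\ell$, the minimizers $x^\kappa$ of $s_\kappa$ on $\ell^\kappa$ tend to $x$. Any limit $N$ of the unit gradients at $x^\kappa$ is orthogonal to $\ell$. If $s_0(x')<s_0(x)$, then $s_\kappa(x')<s_\kappa(x^\kappa)$ for small $\kappa$, so $N\cdot(x'-x)\le0$. Thus $N$ is an outward normal at $x$, and must be the one used in the chain. The outgoing lines therefore converge as well.

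By induction, the $n$th visited point tends to the $n$th point of the chain, for each $n$. The chain has $z\to z^*$, and by (a) the distance $|z-z^*|$ never increases afterwards. This proves (b). ∎

**5. Divergence from almost every start.** Give $x_0$ a Gaussian distribution. The next three lemmas steer nearly all ascent sequences at once.

Let $f\in\mathcal C$. We say that $x_0\notin Z(f)$ is *waiting* if its ascent sequence terminates. Its *record* is then the list $x_0,\dots,x_n$ of terms outside $Z(f)$, and its *line* is the search line at $x_n$. If a profile is inserted and $\bar V$ misses the record, the new ascent sequence begins with the same record and continues along the same line.

A *stage* is a pair $(f,v)$ with $f\in\mathcal C$ and $v\in R^2$. Its *axis* is $\{y=v\}$, and we put
$$U=\{z:(v,z)\in\operatorname{int}Z(f)\},$$
an open convex set. We say that $x_0$ is *held at $\zeta$* if it is waiting, its line meets the axis in the single point $(v,\zeta)$, and $\zeta\in U$.

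A *refinement* is a stage $(f',v')$ in which $f'$ comes from $f$ by finitely many insertions; its set $U$ is written $U'$. It *carries $x_0$ from $\zeta$ to $\zeta'$ through $S$* if $x_0$ is held at $\zeta$ before and at $\zeta'$ after, and the new record is the old one followed by points of $S$. All refinements below can be made *arbitrarily fine*: $|v'-v|$ and any given norm $\|f'-f\|_k$ are as small as we please, and $f'=f$ outside any given neighborhood of $Z(f)$. Open balls are written $B(x,r)$.

Two devices will be used without further comment.

First, suppose a property holds for each $x_0$ in some event once a parameter is small enough. Then one small value serves for all of the event except a part of arbitrarily small probability. In this way we always choose $V$ to miss the records.

Second, by a *shift* we mean replacing $v$ by $v-\delta c$, with $\delta$ small. Here the unit vector $c$ is chosen so that the lines whose $y$-direction is nonzero and parallel to $c$ have probability zero, which excludes only countably many $c$. Almost every line that met the old axis misses the new one.

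LEMMA 5. *Let $C\subset U$ be compact and nonempty, and $\varepsilon>0$. There is an arbitrarily fine refinement with $C\subset U'$ for which, apart from probability $\varepsilon$, every $x_0$ is held, and an $x_0$ previously held at $\zeta$ is carried to within $\varepsilon$ of $\zeta$ through exactly one point, which lies in $B((v,\zeta),\varepsilon)$.*

*Proof.* Enlarge $C$ so that it contains the holding points $\zeta$, apart from small probability. Take a polytope in $U$, defined by affine inequalities $l_i\le0$ that are strict on $C$. For large $N$ the function $\psi=1-\sum\exp(Nl_i)$ is positive on $C$ and has negative definite Hessian, and $E=\{v\}\times\{\psi\ge0\}$ is a compact subset of $\operatorname{int}Z(f)$. Put
$$s(x)=\inf_{\psi(z)>0}\frac{|x-(v,z)|^2}{\psi(z)}.$$
Write $X=x-(v,z)$. Along any line in the variables $(x,z)$, the quotient has second derivative
$$\frac2\psi\Big|\dot X-\frac{\dot\psi}{\psi}X\Big|^2-\frac{\ddot\psi}{\psi^2}|X|^2,$$
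which is nonnegative, and positive if $X\ne0$. So $s$ is finite and convex, and it vanishes exactly on $E$. Off $E$ the infimum is attained at a unique point $z(x)$, which is smooth by the implicit function theorem. There $s$ has positive definite Hessian, and $\nabla s(x)$ is a positive multiple of $x-(v,z(x))$. Thus $s$ is a profile, and all its gradient lines meet $E$.

Insert $s$ at level zero as in Lemma 2(b), so that $Z(f_0)=E$. Every ascent sequence of $f_0$ has its limit points in $E$. It therefore enters $Z(f)$, and it reaches $E$ at most one step later. So almost every $x_0$ is waiting, on a line that meets $E$. Those previously held in $C$ keep their records and lines.

By Lemma 2(b) we may now replace $f_0$ by some $f_{\eta'}$ with $\eta'>0$, changing the records and lines only with small probability. This puts $E$ in the interior of $Z(f_{\eta'})$.

Some lines may still lie within the axis. Shift the axis, and let $\tilde s$ and $\tilde E$ be the corresponding translates of $s$ and $E$. The minimum of $\tilde s$ on a line meeting $E$ is at most $\max_E\tilde s$, which tends to zero with $\delta$. So for small $\delta$ both the minimizer $x'$ and the set $\tilde E$ are interior to $Z(f_{\eta'})$. Almost surely $x'$ is off the new axis, and then its gradient line meets that axis in a single point, belonging to $\tilde E$. Inserting $\tilde s$ at a small positive level makes $x_0$ held.

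Finally, if $x_0$ was held at $\zeta$, then $x'\to(v,\zeta)$ as $\delta\to0$, because $x'$ lies on its line and approaches the axis. The new holding point is within $(\tilde s(x')\max\psi)^{1/2}$ of $x'$, and this also tends to zero. ∎

LEMMA 6. *Let $C\subset U$ be compact, $z^*\in C$ and $\varepsilon>0$. There is an arbitrarily fine refinement with $C\subset U'$ which, apart from probability $\varepsilon$, carries every held $x_0$ from its point $\zeta$ to within $\varepsilon$ of $z^*$, through $B((v,z^*),|\zeta-z^*|+\varepsilon)$.*

*Proof.* Choose $\lambda$ so that $W\supset Z(f)$, and center the trap of § 4 on a shifted axis. Almost every held $x_0$ then has a line of the form $\ell_\delta$.

Let $G$ be any event consisting of held points, and let $\varepsilon'>0$. By Fubini's theorem some one $\alpha$ satisfies Lemma 4(b) on at least a quarter of $G$. Fix it. Then choose $\delta$, next $\kappa$, and last a level $\eta>0$, each sufficiently small, and insert $s$.

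The segment from $(v,\zeta)$ to $(v,z^*)$ is interior to $Z(f)$. So by Lemma 4(a), apart from small probability, the visited points lie in $Z(f)\cap\{s>\eta\}$ and the final point is interior to the new plateau. Also $C\subset U'$. We conclude that:

- apart from probability $\varepsilon'$, each held $x_0$ is carried through $B((v,z^*),|\zeta-z^*|+\varepsilon')$ to a point $\zeta'$ with $|\zeta'-z^*|<|\zeta-z^*|+\varepsilon'$;
- $|\zeta'-z^*|<\varepsilon'$ on a part of $G$ of probability at least $P(G)/4-\varepsilon'$.

Repeat this $N$ times, each time letting $G$ consist of the points carried so far that have not yet been brought within $\varepsilon'$ of $z^*$. The probability of failure is at most $(3/4)^N+2N\varepsilon'$. If each shift is less than $\varepsilon'$, the errors in distance add up to at most $2N\varepsilon'$. Take $N$ large and then $\varepsilon'$ small. ∎

LEMMA 7. *Let $\Omega\subset U$ be compact, let $(a,b)$ be a normal chord of $\Omega$, and let $\varepsilon>0$. There is an arbitrarily fine refinement with $\Omega\subset U'$ which, apart from probability $\varepsilon$, carries every held $x_0$ from its point $\zeta$ to within $\varepsilon$ of $b$, through*
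$$B((v,a),|\zeta-a|+\varepsilon)\cup B((v,b),\varepsilon).$$

*Proof.* Let $u=(b-a)/|b-a|$. Choose $0<\rho<\varepsilon/4$ with $z^*=a-\rho u\in U$, and put $o=z^*+Ru$. Since $u\cdot(z-z^*)\ge\rho$ on $\Omega$, we can take $R>|b-z^*|$ so large that $\Omega\subset B(o,R-\rho/2)$.

Choose a compact set $C\subset U$ containing $\Omega$ and $z^*$ in its interior. Choose $\varepsilon'<\rho/8$ so that $C$ contains the balls of radius $3\varepsilon'$ about $z^*$ and $b$, and the second of these lies in $B(o,R-\rho/2)$. Apply Lemma 6 with $C$, $z^*$ and $\varepsilon'$. We may now suppose that the holding points are within $\varepsilon'$ of $z^*$.

We shall insert, in order, the three profiles
$$s_1=|y-v_1|^2+\mu|z|^2,\qquad s_2=|y-v_1|^2+|z-o|^2,\qquad s_3=|y-v_2|/w(z),$$
at levels $\eta_1$, $\eta_2=(R-\rho/2)^2$ and $\eta_3$. Here $v_1$ is a shift of the current axis, $v_2\neq v_1$, and $w$ has target $b$ and exceeds $1/2$ on $Z(f)$. First follow a held line with $\mu=0$, taking one point for each profile.

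1. The minimizer of $s_1$ is a point $(y_1,z_1)$ with $y_1\neq v_1$. For a small shift it is close to the holding point, is interior to the plateau, and has $|z_1-z^*|<2\varepsilon'$. Choose $\eta_1$ so small that $s_1>\eta_1$ there.
2. On the next line $z$ is constant, so $s_2$ is least at $(v_1,z_1)$. There $s_1=0$ and $s_2>\eta_2$.
3. The next line runs from $(v_1,z_1)$ to $(v_1,o)$. So $s_3$ is least at $(v_1,z_2)$, where $z_2$ is the point nearest $b$ on the line through $z_1$ and $o$. Since $b$ lies between $z^*$ and $o$, we have $|z_2-b|<2\varepsilon'$. There $s_1=0$ and $s_2<\eta_2$, and $s_3>\eta_3$ if $\eta_3<|v_2-v_1|$.

By (3), the following line meets $\{y=v_2\}$ in a single point, whose $z$-coordinate lies between $z_2$ and $b$. Take $v_2$ so close to $v_1$ that all such points, and the set $\{v_2\}\times\Omega$, are interior to the plateau and satisfy $s_1<\eta_1$ and $s_2<\eta_2$.

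All these inclusions and inequalities are strict, and the points depend continuously on $\mu\ge0$. They therefore persist for a small $\mu>0$, for which $s_1$ is a profile. The last line still meets $\{y=v_2\}$, because $s_3$ is round. The three insertions, with $v'=v_2$, give the refinement. ∎

THEOREM 2. *For a compact set $\Omega\subset R^d$ with more than one point, the following are equivalent.*

(i) *$\Omega$ is linked and lies in an affine subspace of dimension $d-2$.*

(ii) *For some $f\in\mathcal C$ and almost every $x_0$, the ascent sequence is unique and has limit set $\Omega$.*

(iii) *For some differentiable concave $f$ with bounded level sets, almost every $x_0$ begins an ascent sequence with limit set $\Omega$.*

*If $\Omega$ is also connected, we can arrange in* (ii) *that $|x_{n+1}-x_n|\to0$.*

*Proof.* Plainly (ii) implies (iii).

Assume (iii). Then $\Omega$ is linked, by Theorem 1. Suppose its affine dimension is at least $d-1$. In suitable coordinates $Z(f)$ then contains the disc of points $(\xi,0)$ with $\xi\in R^{d-1}$ and $|\xi|\le2\rho$. Let $x_0=(\xi,h)\notin Z(f)$, with $|\xi|<\rho$ and $0<h<\rho$, and write $\nabla f(x_0)=(g,-m)$. Applying (1) to the points of the disc gives $\rho|g|\le mh$. So $m>0$, and the search ray meets the disc at $(\xi+hg/m,0)$. Thus every start in an open set gives a terminating sequence, contrary to (iii). This proves (i).

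Assume (i). Regard $\Omega$ as a subset of the $z$-space, and take $a_j$ from Lemma 1. Let $h_j=|a_{j+1}-a_j|$ for a hop and $h_j=0$ for a normal chord. We construct stages $(f_j,v_j)$, each with $\Omega\subset U$, in which $x_0$ is held within $2^{-j}$ of $a_j$ apart from probability $2^{-j}$.

For the first stage, begin with a function whose plateau is a large ball and apply Lemmas 5 and 6. Given the $j$th stage, apply Lemma 5. Then apply Lemma 6 with target $a_{j+1}$ for a hop, or Lemma 7 for a normal chord. Use $\varepsilon=2^{-j-3}$ both times, and make the refinements fine enough for Lemma 3, each moving the axis by less than $\varepsilon$. Lemma 5 also takes in the points that were not held before, so the new stage has the required property.

Apart from probability $2^{1-j}$, moreover, the new record extends the old one. The first added point is within $2^{1-j}$ of $(v_j,a_j)$, and every added point is within $h_j+2^{1-j}$ of $(v_j,a_j)$ or $(v_j,a_{j+1})$. By the Borel–Cantelli lemma, for almost every $x_0$ this holds for all large $j$.

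Let $f=\lim f_j$ and $v=\lim v_j$. By Lemma 3, $f\in\mathcal C$, and the union of these records is the unique ascent sequence of $f$ from $x_0$. Its limit set is $\{v\}\times\Omega$. If only hops were used, its steps tend to zero. Translating $f$ removes $v$ and preserves null sets, which proves (ii). ∎

Failure from almost every start was known for a nonsmooth function with an inexact search: in the example of Asl and Overton [6] the iterates converge to a nonoptimal point. In Theorem 2 the function is smooth and the values tend to the maximum. Only the iterates fail to converge.

**6. Single ascent paths.** If only one starting point matters, more sets occur. The relations (1) are then essentially the only restriction.

LEMMA 8. *Let $p_n$ be a bounded sequence and $u_n$ unit vectors such that*
$$p_{n+1}=p_n+t_nu_n,\quad t_n\ge0,\qquad u_n\cdot u_{n+1}=0,\qquad u_n\cdot(p_j-p_n)\ge0\quad(j>n).$$
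*Then some $f\in\mathcal C$ has an ascent sequence with $x_n-p_n\to0$.*

*Proof.* Put $x_n=p_n-\sum_{i\ge n}3^{-i}u_i$. Then $x_{n+1}-x_n$ is a positive multiple of $u_n$, and $u_n\cdot(x_j-x_n)\ge3^{-n}/2$ for $j>n$. So for large $R_n$ the profile $s_n(x)=|x-x_n-R_nu_n|^2$ admits a level $\eta_n$ with
$$\sup_{j>n}s_n(x_j)<\eta_n<s_n(x_n).$$
Begin with a plateau containing all the $x_n$. Insert the $s_n$ in turn at these levels, finely enough for Lemma 3 and with $\bar V$ missing the earlier points. The gradient of the limit function at $x_n$ is a positive multiple of $u_n$, so $x_n$ is its ascent sequence. ∎

THEOREM 3. *Let $\Omega$ be a compact set with more than one point, lying in a hyperplane $H$ of $R^d$. It is the limit set of an ascent sequence if and only if it is linked and none of its points is interior, relative to $H$, to its convex hull $K$. The function can be taken in $\mathcal C$.*

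*Proof.* Necessity follows from Theorem 1. For sufficiency, Theorem 2 allows us to assume that $K$ has interior in $H$. Put the origin there, and let $e$ be a unit normal of $H$. Take $a_j\in\partial K$ from Lemma 1, omitting finitely many so that all hops are short.

We choose polytopes $P_1\supset P_2\supset\cdots$ in $H$, close to $K$ and shrinking to it, each containing $K$ in its interior. Let $q_j$ be the radial projection of $a_j$ on $\partial P_j$. If $(a_j,a_{j+1})$ is a normal chord, let $b=a_j$ and let $u$ be the direction of the chord. For a hop, let $b=a_{j+1}$ and let $u\in H$ be an inward unit normal of $K$ at $b$. Let $q_j'$ be the point where the ray $b-tu$ leaves $P_j$.

In both cases $(a_{j+1}-q_j')\cdot(x-q_j')>0$ on $K$. So $P_{j+1}$ can be chosen close enough to $K$ that
$$(q_{j+1}-q_j')\cdot(x-q_j')\ge0\quad\text{on }P_{j+1}.\tag{7}$$
Since $|q_j'-b|$ is the distance from $q_j'$ to $K$, both $q_j-a_j$ and $q_j'-a_j$ tend to zero.

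Join $q_j$ to $q_j'$ by the radial projection on $\partial P_j$ of the segment between them. This is a polygonal arc whose diameter tends to zero. Join $q_j'$ to $q_{j+1}$ directly. We obtain a polygonal path $z_0,z_1,\dots$ in $H$, each edge of which either satisfies (7) or lies in a facet of a polytope containing the rest of the path.

We lift the $i$th edge to steps leading from $z_i+he$ to $z_{i+1}+he$, where $h=2^{-i}$. These are followed by a step in the direction $-e$ to height $h/2$. An edge satisfying (7) is lifted to a single horizontal step.

For an edge in a facet with inward unit normal $\nu\in H$, put $\Delta=(z_{i+1}-z_i)/(2N)$. Take $2N$ steps, alternately $\Delta-2he$ and $\Delta+2he$. Before, between and after them, take steps of length zero in the direction $\nu$.

Successive directions are orthogonal, and the last condition of Lemma 8 is clear except for the slanting steps. For such a step from $z\pm he$, and a later point $z'+h'e$, it reads
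$$\Delta\cdot(z'-z)+2h(h\mp h')\ge0.$$
Within the same lifted edge both terms are nonnegative. Afterwards $|h'|\le h/2$, so it is enough to choose $N$ with $|\Delta|\operatorname{diam}P_1\le h^2$. The lifted sequence has limit set $\Omega$, and Lemma 8 applies. ∎

THEOREM 4. *In the plane, the limit sets are exactly the nonempty subsets of the vertex sets of rectangles, and all occur for functions in $\mathcal C$. If $f$ is constant on no segment outside $Z(f)$, as is true in $\mathcal C$, the ascent sequence converges for almost every $x_0$.*

*Proof.* By (1), all the steps of a nonterminating sequence are parallel to two perpendicular axes. Also by (1), when a coordinate leaves a value, it stays on one side of that value forever. It can therefore take no value strictly between its lower and upper limits. So the limit set consists of vertices of a rectangle.

Conversely, one point is trivial, and two are given by Theorem 3. For four, apply Lemma 8 to the circuit of the rectangle. For three, $A=0$, $B=be_1$ and $C=ce_2$ with $b,c>0$, apply it to the cycle $A,B,B,A,C,C$ with directions $e_1,e_2,-e_1,e_2,e_1,-e_2$.

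If the sequence does not converge, then along a subsequence $x_n\to a$ and $x_{n+1}\to b\ne a$. By (1), applied to $u_{n+1}$, the segment $[a,b]$ lies in the boundary of $Z(f)$. It is parallel or perpendicular to $\nabla f(x_0)$. The boundary of a planar convex set contains segments of only countably many directions. For each direction $e$, the set of $x\notin Z(f)$ with $e\cdot\nabla f(x)=0$ meets every line parallel to $e$ at most once, so it has measure zero. ∎

The following examples show what the linking condition allows.

EXAMPLE 1. Every compact connected set is linked. So almost all ascent sequences can sweep a segment in $R^3$, or a disc in $R^4$, while their steps tend to zero.

EXAMPLE 2. On a line, normal chords start only at the two extreme points, and may end anywhere. A compact subset of a line is therefore linked exactly when it has at most two components. This lists all the sets of Theorem 2 for $d=3$. In particular, there can be exactly two limit points from almost every start.

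EXAMPLE 3. The vertices of a triangle are linked exactly when no angle is obtuse. Those of an obtuse triangle are a limit set in no dimension. Those of an acute triangle are not one in the plane, are one for a suitable start in $R^3$, and are one for almost every start in $R^4$.

EXAMPLE 4. The vertices of a regular polygon of odd order are linked, since the longest chords are normal and form a single circuit.

Every centrally symmetric compact subset of a circle about the origin is linked too. Suppose no normal chord leads from $A$ to $B$. Diameters are normal, so $A=-A$. Take $a\in A$ and $b\in B$ at least distance. No point of the set lies between them on the shorter arc, so $(a,-b)$ is a normal chord. Then $-b\in A$, and hence $b\in A$, a contradiction.

Thus a limit set can have any finite number of points, be countably infinite, or be a Cantor set. This holds for a suitable start when $d\ge3$, and for almost every start when $d\ge4$.

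**7. Problems and a caution.** Theorem 2 is a complete classification, but that of single sequences is not. For a set that spans $R^d$, $d\ge3$, we have only the necessary conditions of Theorem 1 and the constructions allowed by Lemma 8. Already in the plane, the acute triangle shows that the conditions of Theorem 1 are not sufficient. Two questions remain. (i) Which sets spanning $R^d$ are limit sets? (ii) Can "almost every $x_0$" in Theorem 2 be replaced by "every $x_0$ whose sequence does not terminate"?

Our functions are extremely flat near their maxima, and the proofs use exact searches, so we make no claim about computation with rounding. The results do show that concavity, smoothness, a random start and vanishing steps, taken together, do not make the iterates converge. By contrast, Armijo's backtracking search from a fixed trial step makes the whole sequence converge for every function considered here [7]. When convergence of the iterates matters, that cheaper search carries a guarantee which the exact one lacks.

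**REFERENCES**

[1] P. WOLFE, *Convergence conditions for ascent methods*, SIAM Rev., 11 (1969), pp. 226–235.

[2] C. C. GONZAGA, *Two facts on the convergence of the Cauchy algorithm*, J. Optim. Theory Appl., 107 (2000), pp. 591–600.

[3] J. BOLTE AND E. PAUWELS, *Curiosities and counterexamples in sm—ooth convex optimization*, Math. Program., 195 (2022), pp. 553–603; arXiv:2001.07999.

[4] C. CONLEY, *Isolated Invariant Sets and the Morse Index*, American Mathematical Society, Providence, 1978.

[5] W. FENCHEL, *Convex Cones, Sets and Functions*, lecture notes, Princeton University, 1953.

[6] A. ASL AND M. L. OVERTON, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions*, Optim. Methods Softw., 35 (2020), pp. 223–242.

[7] R. BURACHIK, L. M. GRAÑA DRUMMOND, A. N. IUSEM AND B. F. SVAITER, *Full convergence of the steepest descent method with inexact line searches*, Optimization, 32 (1995), pp. 137–146.
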